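# Worst-Case Plants in the Incremental Gap and the Distance to Unstabilizability of Resettable Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how conservative gap-based conditions for incremental feedback stability are. The graph of an arbitrary causal, possibly unbounded plant is perturbed by delayed, possibly time-varying operators of incremental gain at most $r<1$. We show that a Baire-typical perturbed plant is a worst case for all causal controllers at once. With inputs in both channels, stabilizing this one known plant is as hard as stabilizing the whole ball. If the nominal plant can be reset to rest and its optimal margin is below one, the loss of margin obeys an exact arcsine law. The optimal margin then equals the distance, in the map-based incremental gap, to the nearest plant that no controller stabilizes. For resettable loops with a stable controller and margin below one, we also show that the robustness radius of one-channel stability is the two-channel margin, which can be zero. Explicit unstabilizable perturbations are given for strictly proper rational plants, including the integrator.

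## I. Introduction

The gap measures the distance between two systems through their graphs, so it applies to unbounded systems. For linear time-invariant (LTI) systems the resulting theory is exact. The stability margin of a loop is the radius of the largest gap ball that its controller stabilizes [2]. The best margin has a closed form [3], and the worst-case loss of margin follows an arcsine law [4], [5].

Nonlinear extensions have followed two lines. The first gives sufficient conditions, for finite-gain stability in [6] and for systems with differentiable graphs in [7]. Recently, Chen, Khong and Sepulchre [1] used an incremental directed gap to bring unbounded systems into scaled relative graph (SRG) analysis. Their argument rests on a one-channel robustness theorem with a technical assumption on the controller. The second line gives converse results, for the small-gain theorem [9], [10] and for nonlinear perturbations of linear loops [11]. There the destabilizing perturbation is chosen *after* the controller.

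A converse of that kind leaves open whether the conditions are conservative for an individual plant. Every rational plant can be stabilized by a controller designed for it. One might therefore expect knowledge of the actual nonlinearity to take a designer well past the gap bound. We show that, for incremental stability with inputs in both channels, it typically gives no gain at all.

- For every causal plant, a typical member of a ball of delayed graph perturbations is a worst case for all causal controllers simultaneously (Theorem 1).
- For resettable plants with optimal margin below one, we compute the optimal margin of that member. It follows that the nominal optimal margin is the distance to unstabilizability in the map-based gap (Theorem 2 and Corollary 1).
- For resettable loops with a stable controller and margin below one, we find the exact radius in the one-channel robustness problem of [1] (Theorem 3).
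- For strictly proper rational plants, explicit smooth periodic perturbations approach the distance to unstabilizability (Theorem 4).

The proofs use several earlier ideas. Georgiou [7] observed that two-channel incremental stability constrains the plant and the controller at independent operating points. Borwein and Wang [13] showed that a typical Lipschitz function has every admissible slope. We need a causal counterpart of their result, which we combine with a continuation argument as in [14]. Paying for each disturbance with the preceding response is the device of [9], and adversarial sign choices appear in [12] for unknown nonlinearities. To our knowledge, the simultaneous worst case and the distance formula are new.

Section II fixes notation, and Section III introduces the perturbations and the motivation. Section IV states the results and Section V concludes. The main proofs are in the Appendix.

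## II. Notation and Preliminaries

### A. Signals and Systems

Signals are real, vector-valued and defined on $[0,\infty)$. We write $\|\cdot\|$ for the norm of $\mathcal L_2$, and $\mathcal L_{2e}$ for the extended space. A subscript $J$ restricts a norm or inner product to an interval $J$, and a subscript $T$ restricts it to $[0,T]$. The truncation of $w$ to $[0,T]$ is $w_T$. The delay by $T$ is $S_T$, and $[a]_+=\max(a,0)$.

A *system* is a square causal operator $P:\mathcal L_{2e}\to\mathcal L_{2e}$ with $P0=0$. Neither continuity nor time invariance is assumed. Its extended graph and inverse graph are
$$\mathscr G_e(P)=\{(u,Pu):u\in\mathcal L_{2e}\},\qquad \mathscr G_e^\dagger(P)=\{(Pu,u):u\in\mathcal L_{2e}\},$$
and $\mathscr G(P)=\mathscr G_e(P)\cap\mathcal L_2$.

The *incremental gain* $\|F\|_{\rm I}$ of a map defined on a subset of $\mathcal L_{2e}$ is the least $\gamma\in[0,\infty]$ such that $\|Fw-Fw'\|_T\le\gamma\|w-w'\|_T$ for all $w,w',T$. For a system, causality makes this the Lipschitz constant on $\mathcal L_2$. A system is *stable* if its incremental gain is finite. It is *bounded* if $\|Pu\|\le\gamma\|u\|$ on $\mathcal L_2$ for some finite $\gamma$.

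### B. Feedback Stability

The loop $P\#C$ is given by $u_1=d_1+y_2$, $u_2=d_2+y_1$, $y_1=Pu_1$ and $y_2=Cu_2$. With $v=(u_1,y_1)$, $c=(y_2,u_2)$ and $d=(d_1,-d_2)$, these equations read
$$d=v-c,\qquad v\in\mathscr G_e(P),\quad c\in\mathscr G_e^\dagger(C).\tag{1}$$
The loop is *well-posed* if (1) has a unique solution for every $d\in\mathcal L_{2e}$ and the map $\Pi:d\mapsto v$ is causal. A well-posed loop is *stable* or *bounded* when $\Pi$ is. The qualifier *one-channel* means that only inputs with $d_2=0$ are considered.

The *margin* is $b(P,C)=1/\|\Pi\|_{\rm I}$ for a stable loop, and $b(P,C)=0$ otherwise. The *optimal margin* is
$$b_{\rm opt}(P)=\sup_C b(P,C),$$
where $C$ ranges over all systems. We call $P$ *unstabilizable* if $b_{\rm opt}(P)=0$.

An *increment* of $P$ is a difference of two elements of $\mathscr G_e(P)$. For the controller we use $\mathscr G_e^\dagger(C)$. Every pair $(v,c)$ solves (1) for some $d$, so
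$$\|x-z\|_T\ge b(P,C)\,\|x\|_T\tag{2}$$
for all $T$, all increments $x$ of $P$ and all increments $z$ of $C$. Taking $z=0$ shows that $b(P,C)\le1$.

### C. Two Incremental Gaps

The incremental directed gap of [1] is
$$\delta_{\rm I}(P,P_1)=\limsup_{T\to\infty}\ \sup_{x_1}\ \inf_{x}\ \frac{\|x_1-x\|_T}{\|x\|_T},$$
where $x_1$ and $x$ are increments of $P_1$ and $P$ that are nonzero on $[0,T]$. The incremental version of the map-based gap of [6] is
$$\delta_{\rm M}(P,P_1)=\inf\{\|\Phi-I\|_{\rm I}:\ \Phi\text{ maps }\mathscr G_e(P)\text{ onto }\mathscr G_e(P_1)\}.$$
Taking preimages under $\Phi$ gives $\delta_{\rm I}\le\delta_{\rm M}$.

## III. Graph Perturbations of Nonlinear Systems

### A. Perturbed and Resettable Systems

Fix any delay $h>0$. For $r\in(0,1)$, let $\mathcal B_r$ be the set of systems $D$ that act on input-output pairs and satisfy $\|D\|_{\rm I}\le r$. It is complete in the metric
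$$\varrho(D,D')=\sup_{w\in\mathcal L_2}\frac{\|Dw-D'w\|}{1+\|w\|}.$$
Put $\Phi_D=I+S_hD$, and define the perturbed plant $P_D$ by
$$\mathscr G_e(P_D)=\Phi_D\,\mathscr G_e(P).$$
Because of the delay, the equations involved can be solved successively on $[0,h],[h,2h],\dots$. Hence $P_D$ is a system, and $P_D\#C$ is well-posed if and only if $P\#C$ is. Moreover,
$$\delta_{\rm I}(P,P_D)\le\delta_{\rm M}(P,P_D)\le r,\qquad \|\Phi_Dw-\Phi_Dw'\|_T\ge(1-r)\|w-w'\|_T.\tag{3}$$

Some results require that the system can be returned to rest.

**Definition 1.** A system $P$ is *resettable* if, for every $v\in\mathscr G(P)$ and $T>0$, there is $v^*\in\mathscr G(P)$ such that $v^*_T=v_T$, $\|v^*-v\|\le1$, and
$$v^*+S_N\mathscr G_e(P)\subset\mathscr G_e(P)\quad\text{for all sufficiently large }N.$$

Every LTI system is resettable, with $v^*=v$. So is every static time-invariant system. A time-invariant state-space system starting at its zero equilibrium is resettable under two conditions: the state tends to zero along trajectories in $\mathscr G(P)$, and small states can be steered to zero in finite time with small input-output energy. To see this, follow $v$ until a late time and then steer to zero.

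### B. Existing Robustness Theorem and Motivation

Let $\Pi_1$ be the restriction of $\Pi$ to $d_2=0$. Theorem 5(ii) of [1] states that, for well-posed loops, one-channel stability passes from $P\#C$ to $P_1\#C$ if
$$\delta_{\rm I}(P,P_1)<\frac1{(2+L)\|\Pi_1\|_{\rm I}}.\tag{4}$$
It assumes that, for all signals and all $T$,
$$\|(Cu-Cu')-(Cw-Cw')\|_T\le L\|(u-u')-(w-w')\|_T.\tag{5}$$
Taking $u=u'+w$ and $w'=0$ shows that $C$ is additive. Taking $w=w'$ shows that it is Lipschitz. Thus (5) holds exactly for stable linear controllers. The next example shows what changes when $C$ is nonlinear.

**Example 1.** Let $P$ be $\dot\xi=\sin\xi+u$, $y=\xi$, and let $Cu=-u-\sin u$. Both are resettable, and $C$ is stable. With $d_2=0$ the loop is $\dot\xi=-\xi+d_1$, which is stable. With $d_1=d_2\equiv\pi$ it is $\dot\xi=2\sin\xi-\xi$. A short positive pulse added to $d_1$ then moves the state permanently away from zero. Hence $b(P,C)=0$.

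This raises two questions. What is the true radius in (4)? How much farther can one go by redesigning the controller for each perturbed plant?

## IV. Exact Robustness in the Incremental Gap

### A. One Worst Case for All Controllers

**Theorem 1 (Worst-case plants).** *Let $P$ be any system and let $r\in(0,1)$. There is a dense $G_\delta$ set $\mathcal W_r\subset\mathcal B_r$ such that, for every $D\in\mathcal W_r$ and every system $C$,*
$$b(P_D,C)=\min_{D'\in\mathcal B_r}b(P_{D'},C).$$
*In particular,*
$$\sup_C\ \min_{D\in\mathcal B_r}b(P_D,C)=\min_{D\in\mathcal B_r}\ \sup_C\ b(P_D,C).\tag{6}$$

*Proof:* See Appendix B.

On the left of (6), the controller is designed without knowing $D$. On the right, it is designed with full knowledge of $D$.

### B. The Distance to Unstabilizability

We first record the sufficient condition in angular form. It follows the pattern of [4]–[7] and needs no differentiability.

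**Proposition 1.** *Suppose that $\delta_{\rm I}(P,P_1)<b(P,C)$. If $P_1\#C$ is well-posed, then it is stable and*
$$\arcsin b(P_1,C)\ge\arcsin b(P,C)-\arcsin\delta_{\rm I}(P,P_1).\tag{7}$$
*If it is only one-channel well-posed, then it is one-channel stable. If $\delta_{\rm M}(P,P_1)<b(P,C)$, well-posedness is automatic.*

*Proof:* See Appendix A.

Worst-case plants suffer the full loss in (7), even after the controller is redesigned.

**Theorem 2 (Arcsine law).** *Let $P$ be resettable, $r\in(0,1)$ and $D\in\mathcal W_r$.*

*(i) For every resettable $C$ with $b(P,C)<1$,*
$$\arcsin b(P_D,C)=[\arcsin b(P,C)-\arcsin r]_+.$$

*(ii) If $b_{\rm opt}(P)<1$, then*
$$\arcsin b_{\rm opt}(P_D)=[\arcsin b_{\rm opt}(P)-\arcsin r]_+.$$

*Proof:* See Appendix C.

The controllers in (ii) are arbitrary. They may be time-varying or unbounded, and their memory need not fade.

**Corollary 1 (Distance to unstabilizability).** *If $P$ is resettable and $b_{\rm opt}(P)<1$, then*
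$$b_{\rm opt}(P)=\min\{\delta_{\rm M}(P,P_1):\ P_1\text{ is unstabilizable}\}.$$

*Proof:* By Proposition 1, every $P_1$ with $\delta_{\rm M}(P,P_1)<b_{\rm opt}(P)$ is stabilizable. If $b_{\rm opt}(P)=0$, take $P_1=P$. Otherwise apply Theorem 2(ii) with $r=b_{\rm opt}(P)$ and use (3). ∎

The same threshold governs $\delta_{\rm I}$, subject to the well-posedness proviso of [1]. The unstabilizable plant above satisfies $\delta_{\rm I}(P,P_1)\le b_{\rm opt}(P)$. A plant with $\delta_{\rm I}(P,P_1)<b_{\rm opt}(P)$ is stabilized by every sufficiently near-optimal controller with which it forms a well-posed loop.

For an SRG interpretation, take $P=0$, $D\in\mathcal W_r$ and $g=r/\sqrt{1-r^2}$. Then $\|P_D\|_{\rm I}\le g$, so the SRG of $P_D$ lies in the disk of radius $g$. Since $b(0,C)=(1+\|C\|_{\rm I}^2)^{-1/2}$, a resettable $C$ stabilizes $P_D$ if and only if $g\|C\|_{\rm I}<1$. Replacing this individual system by the disk therefore loses nothing against resettable controllers.

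### C. One-Channel Robust Stability

**Theorem 3 (One-channel radius).** *Let $P$ and $C$ be resettable, with $C$ stable. Suppose that $P\#C$ is well-posed and one-channel bounded. For every $r$ with $b(P,C)<r<1$, there is $D\in\mathcal B_r$ such that $P_D\#C$ is well-posed but not one-channel stable.*

*Proof:* See Appendix D.

Under these hypotheses, and when $b(P,C)<1$, Proposition 1 and Theorem 3 show that the exact radius in (4) is $b(P,C)$. Setting $d_2=0$ gives no additional robustness.

For linear $C$, the response to $(d_1,d_2)$ is the one-channel response to $d_1+Cd_2$. Proposition 1 then recovers (4) with $\sqrt{1+L^2}$ in place of $2+L$.

In Example 1 the radius is zero. Hence (5) cannot be weakened to stability of $C$ in [1, Theorem 5(ii)], whatever constant is used. This conclusion concerns that robustness theorem only. It does not exclude relaxing (5) in the SRG separation theorem of [1], which has an additional separation hypothesis.

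### D. Linear Plants and an Illustrative Example

Typical elements of $\mathcal B_r$ are irregular, but unstabilizability does not require irregularity. Fix a smooth 1-Lipschitz function $\varphi:[0,\infty)\to\mathbb R$ that vanishes near zero and takes each of the slopes $+1$ and $-1$ on arbitrarily long intervals.

**Theorem 4.** *Let $P\ne0$ be a strictly proper rational LTI system with minimal realization $(A,B,H)$. Let $X$ and $Z$ be the positive definite solutions of*
$$A^\top X+XA-XBB^\top X+H^\top H=0,\qquad AZ+ZA^\top-ZH^\top HZ+BB^\top=0.$$
*Then $b_{\rm opt}(P)$ equals the Glover–McFarlane value $(1+\lambda_{\max}(XZ))^{-1/2}$. For each $r\in(b_{\rm opt}(P),1)$, there are $T>0$ and a unit-norm signal $e$ supported in $[0,T]$ such that*
$$S_hDw=r\sum_{k\ge0}\varphi(\|w\|_{J_k})\,S_{(k+1)N}e,\qquad N=T+h,\quad J_k=[kN,kN+T],\tag{8}$$
*defines $D\in\mathcal B_r$ with $P_D$ unstabilizable.*

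*Proof:* See Appendix E.

The perturbation (8) measures the energy in one window and injects a fixed waveform in the next.

**Example 2.** For the integrator, $X=Z=1$ and $b_{\rm opt}=1/\sqrt2$. The trajectory $(\cosh t,\sinh t)$ has energy $\sinh\tau\cosh\tau$ on $[0,\tau]$. Every continuation has energy at least $\sinh^2\tau\tanh\tau$ on $[\tau,2\tau]$. In the proof of Theorem 4 we may therefore take $e$ to be the normalized initial piece, $T=2\tau$, and
$$r=(1+\tanh^2\tau)^{-1/2},$$
which decreases to $1/\sqrt2$ as $\tau\to\infty$. Thus (8) gives unstabilizable plants at $\delta_{\rm M}$-distances from $1/s$ approaching $1/\sqrt2$. Every plant at distance below $1/\sqrt2$ is stabilized by $C=-1$.

## V. Conclusion

For two-channel incremental stability, a typical plant in a ball of delayed graph perturbations is as hard to stabilize as the entire ball. For resettable plants with optimal margin below one, this identifies the optimal margin with the distance to unstabilizability. Our perturbations are time-varying. We have not determined the corresponding distance among time-invariant plants, or the distance to plants that cannot even be stabilized in one channel.

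## Appendix

We repeatedly use the fact that a Lipschitz curve in a Hilbert space is differentiable almost everywhere and is the integral of its derivative.

### A. Continuation, Angles, and Proof of Proposition 1

Call a map from a set of signals to $\mathcal L_{2e}$ *regular* if it is bijective and its inverse has finite incremental gain. If $K:\mathcal L_{2e}\to\mathcal L_{2e}$ and $\|K\|_{\rm I}<1$, then $I+K$ is regular, by the contraction principle on each $[0,T]$.

**Lemma 1** (cf. [14]). *Let $\Sigma_\tau=(1-\tau)\Sigma_0+\tau\Sigma_1$ for $\tau\in[0,1]$, where $\|\Sigma_1-\Sigma_0\|_{\rm I}<\infty$. Suppose that $\Sigma_0$ is regular and that $\|\Sigma_\tau^{-1}\|_{\rm I}\le M$ whenever $\Sigma_\tau$ is regular. Then every $\Sigma_\tau$ is regular.*

*Proof:* If $\Sigma_\tau$ is regular, then
$$\Sigma_{\tau'}\Sigma_\tau^{-1}=I+(\tau'-\tau)(\Sigma_1-\Sigma_0)\Sigma_\tau^{-1}.$$
So $\Sigma_{\tau'}$ is regular whenever $|\tau'-\tau|M\|\Sigma_1-\Sigma_0\|_{\rm I}<1$. Finitely many such steps cover $[0,1]$. ∎

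The next lemma interprets the margin as an angle. For differentiable systems this interpretation goes back to [7], [8].

**Lemma 2.** *Let $P\#C$ be stable with margin $b$, and let $x$ and $z$ be increments of $P$ and $C$. Then*
$$\|x-\kappa z\|_T\ge b\|x\|_T\qquad\text{for all }\kappa>0\text{ and all }T.$$
*In particular, nonzero $x_T$ and $z_T$ make an angle of at least $\arcsin b$.*

*Proof:* Consider $\Sigma^\kappa(v,c)=v-\kappa c$ on $\mathscr G_e(P)\times\mathscr G_e^\dagger(C)$, and suppose that it is regular. Let $d(s)$ be a line in $\mathcal L_{2e}$, with preimage $(v(s),c(s))$. Its truncation to $[0,T]$ is a Lipschitz curve.

At a point of differentiability, apply (2) to the increments $v(s+\sigma)-v(s)$ and $c(s+\kappa\sigma)-c(s)$. Dividing by $\sigma$ and letting $\sigma\downarrow0$ gives
$$b\|\dot v\|_T\le\|\dot v-\kappa\dot c\|_T=\|\dot d\|_T.$$
After integration, $d\mapsto v$ has incremental gain at most $1/b$. Hence $d\mapsto c$ has incremental gain at most $(1+1/b)/\kappa$.

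Since $\Sigma^1$ is regular, Lemma 1 shows that $\Sigma^\kappa$ is regular for every $\kappa>0$. The bound on $d\mapsto v$ is the claimed inequality. ∎

*Proof of Proposition 1:* Let $\delta_{\rm I}(P,P_1)<\rho<b(P,C)$, and put $\psi=\arcsin b(P,C)-\arcsin\rho$. For all large $T$, each nonzero truncated increment $x_1$ of $P_1$ lies within angle $\arcsin\rho$ of a truncated increment of $P$. Lemma 2 and the triangle inequality for angles give
$$\|x_1-z\|_T\ge\sin\psi\,\|x_1\|_T$$
for every increment $z$ of $C$. Apply this to two solutions of $P_1\#C$ with inputs in $\mathcal L_2$. Letting $T\to\infty$ and $\rho\downarrow\delta_{\rm I}(P,P_1)$ proves (7) and the one-channel statement.

Finally, let $\Phi$ map $\mathscr G_e(P)$ onto $\mathscr G_e(P_1)$ with $\|\Phi-I\|_{\rm I}<b(P,C)$. Then
$$\Phi v-c=\big(I+(\Phi-I)\Pi\big)(v-c),$$
and $I+(\Phi-I)\Pi$ is regular. Hence $P_1\#C$ is well-posed. ∎

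### B. Proof of Theorem 1

The first ingredient is a case of Lance's interpolation theorem [15]. We include a short proof.

**Lemma 3.** *If $\zeta,\eta\in\mathcal L_2$ and $\|\eta\|_t\le r\|\zeta\|_t$ for all $t$, then $\eta=L\zeta$ for some linear $L\in\mathcal B_r$.*

*Proof:* For scalar $f\in\mathcal L_2(0,\|\zeta\|^2)$, put
$$(Uf)(t)=f(\|\zeta\|_t^2)\,\zeta(t),\qquad (Vf)(t)=f(\|\eta\|_t^2/r^2)\,\eta(t).$$
By a change of variables, $\|Uf\|_t^2=\int_0^{\|\zeta\|_t^2}f^2$ and $\|Vf\|_t^2\le r^2\int_0^{\|\zeta\|_t^2}f^2$. Thus $U$ is an isometry that maps functions supported in $(0,\|\zeta\|_t^2)$ to signals supported in $[0,t]$. It follows that $\int_0^{\|\zeta\|_t^2}(U^*w)^2\le\|w\|_t^2$.

Hence $L=VU^*$ satisfies $\|Lw\|_t\le r\|w\|_t$. Since $U^*\zeta=1$, we have $L\zeta=\eta$. ∎

The second ingredient inserts a prescribed linear map into $D$ near one point, keeping both causality and the gain bound.

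**Lemma 4.** *Let $D,L\in\mathcal B_r$ with $L$ linear, let $v\in\mathcal L_2$, and let $\varepsilon\in(0,1)$. There are $D'\in\mathcal B_r$ and $a>0$ such that $\varrho(D,D')\le3\varepsilon$ and*
$$D'(v+x)-D'v=\frac{Lx}{1+2\varepsilon}\qquad\text{whenever }\|x\|\le a.$$

*Proof:* *Step 1: A causal cutoff.* Put $\Lambda=18/\varepsilon^2$. For $a>0$, let $\chi_a(s)$ be $\Lambda^{-1}\log(s/a)$ clipped to $[0,1]$, and write $\chi_a[x](t)=\chi_a(\|x\|_t)$. We claim that
$$\|(\chi_a[x]-\chi_a[x'])\,y\|\le\varepsilon\|x-x'\|\tag{9}$$
whenever $\|x-x'\|\le a/2$ and $\|y\|_t\le\|x\|_t$ for all $t$.

Let $\omega(s)=2/(\Lambda\max(s,a))$ for $s\le2ae^\Lambda$, and $\omega(s)=0$ otherwise. Then $|\chi_a(s)-\chi_a(s')|\le\omega(s)|s-s'|$ whenever $|s-s'|\le a/2$. The energy of $y$ on $\{t:\|x\|_t\le s\}$ is at most $s^2$, and $\omega$ is nonincreasing. Therefore
$$\int_0^\infty\omega(\|x\|_t)^2|y(t)|^2dt\le\int_0^\infty\omega(s)^2\,2s\,ds=\frac{4+8\log2+8\Lambda}{\Lambda^2}\le\varepsilon^2.$$
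This proves (9).

*Step 2: Joining the two maps.* Put $a'=4ae^\Lambda$ and define the causal map
$$F(x)=D\big(v+\chi_{a'}[x]\,x\big)+(1-\chi_a[x])\,Lx.$$
If $\|x\|\le a$, then $F(x)=Dv+Lx$.

Let $g=x-x'$ with $\|g\|\le a/2$, and let $t_0=\sup\{t:\|x\|_t\le2ae^\Lambda\}$. Before $t_0$, both $\chi_{a'}[x]$ and $\chi_{a'}[x']$ vanish. By causality, the first terms of $F(x)$ and $F(x')$ agree there. After $t_0$, both second terms vanish. Apply (9) with $y=Lx/r$, and then with $y=x$ and $a'$ in place of $a$. This gives
$$\|F(x)-F(x')\|_J\le r\|g\|_J+r\varepsilon\|g\|\qquad\text{for }J=[0,t_0]\text{ and }J=(t_0,\infty).$$
Hence $\|F(x)-F(x')\|\le r(1+2\varepsilon)\|g\|$. Subdividing segments removes the restriction on $\|g\|$.

*Step 3: Normalization.* Since $\|x-\chi_{a'}[x]x\|\le a'e^\Lambda$ and $\|(1-\chi_a[x])Lx\|\le ae^\Lambda$, we have
$$\|F(x)-D(v+x)\|\le2a'e^\Lambda.$$
Choose $a$ so that $4a'e^\Lambda\le\varepsilon$. Then $D'w=(F(w-v)-F(-v))/(1+2\varepsilon)$ has the stated properties. ∎

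*Proof of Theorem 1:* *Step 1: The set $\mathcal W_r$.* Let $T$ be a positive integer. Call $\zeta$ a *velocity* if
$$\zeta=\lim_{s\downarrow0}\frac{(v(s)-v(0))_T}{s}$$
in $\mathcal L_2$ for some family $v(s)\in\mathscr G_e(P)$. Let $Y_T$ consist of all $(\zeta+S_hL\zeta)_T$, where $\zeta$ is a velocity and $L\in\mathcal B_r$ is linear.

For $y\in Y_T$ and an integer $j\ge1$, let $\mathcal U(T,y,j)$ be the set of $D\in\mathcal B_r$ such that
$$\|x/s-y\|_T<1/j\quad\text{for some increment }x\text{ of }P_D\text{ and some }s\in(0,1/j).$$
This set is open, because $(\Phi_Dv-\Phi_Dv')_T$ depends continuously on $D$.

It is also dense. Given $D$, apply Lemma 4 at $v(0)_T$ with the map $L$ associated with $y$. On $[0,T]$,
$$\frac{\Phi_{D'}v(s)-\Phi_{D'}v(0)}s\longrightarrow\zeta+\frac{S_hL\zeta}{1+2\varepsilon},$$
so $D'\in\mathcal U(T,y,j)$ when $\varepsilon$ is small.

Let $\mathcal W_r$ be the intersection of these sets over all $T$, all $j$, and all $y$ in a countable dense subset of $Y_T$. By Baire's theorem it is a dense $G_\delta$. For $D\in\mathcal W_r$ and any $y\in Y_T$, there are increments $x_i$ of $P_D$ and positive numbers $s_i\to0$ with
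$$\|x_i/s_i-y\|_T\to0.\tag{10}$$

*Step 2: A uniform margin.* Fix $D\in\mathcal W_r$ and a system $C$, and put $\beta=b(P_D,C)$. We may assume $\beta>0$. We show that if $D'\in\mathcal B_r$ and $P_{D'}\#C$ is stable, then $b(P_{D'},C)\ge\beta$.

Along a line of inputs, write $d(s)=m(s)-c(s)$, where $m(s)=\Phi_{D'}v(s)$ and $v(s)\in\mathscr G_e(P)$. By stability and (3), the truncations of $v(s)$, $D'v(s)$ and $c(s)$ to $[0,T]$ are Lipschitz curves.

At a common point of differentiability, let $\zeta$ and $\eta$ be the derivatives of the first two curves. Then $\|\eta\|_t\le r\|\zeta\|_t$ for all $t$, so $\dot m_T\in Y_T$ by Lemma 3. Take $x_i$ and $s_i$ from (10) with $y=\dot m_T$. Apply (2) for the loop $P_D\#C$ to $x_i$ and $c(s+s_i)-c(s)$. Dividing by $s_i$ and passing to the limit gives
$$\beta\|\dot m\|_T\le\|\dot m-\dot c\|_T=\|\dot d\|_T.$$
Integrating in $s$ and letting $T\to\infty$ proves the claim.

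*Step 3: Continuation.* Given any $D'\in\mathcal B_r$, put $D_\tau=(1-\tau)D+\tau D'$ and $\Sigma_\tau(v,c)=\Phi_{D_\tau}v-c$ on $\mathscr G_e(P)\times\mathscr G_e^\dagger(C)$. By (3), $\Sigma_\tau$ is regular exactly when $P_{D_\tau}\#C$ is stable. In that case Step 2 bounds $\|\Sigma_\tau^{-1}\|_{\rm I}$ in terms of $\beta$ and $r$ alone.

By Lemma 1, $P_{D'}\#C$ is stable, and by Step 2 its margin is at least $\beta$. Since one $D$ attains the minimum for every $C$, (6) follows. ∎

### C. Proof of Theorem 2

Let $P\#C$ be stable. For $d\in\mathcal L_2$ and $T\ge0$, put $v=\Pi d$ and $c=v-d$. By causality, the sets
$$\{w:v+S_Tw\in\mathscr G_e(P)\},\qquad\{w:c+S_Tw\in\mathscr G^\dagger_e(C)\}$$
are the graph and the inverse graph of two systems. These form the *restarted loop*. It is well-posed and stable, and its map $\Pi'$ satisfies $\Pi(d+S_Te)=v+S_T\Pi'e$.

Denote its margin by $b_{d,T}$. Thus $1/b_{d,T}$ is the incremental gain of $\Pi$ on the inputs that agree with $d$ on $[0,T]$. Put $b_*=\sup_{d,T}b_{d,T}$.

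**Lemma 5.** *If $P\#C$ is stable and $b_*<1$, then*
$$\inf_{D\in\mathcal B_r}\arcsin b(P_D,C)\le[\arcsin b_*-\arcsin r]_+.$$

*Proof:* Write $b_*=\sin\theta$ with $\theta\in(0,\pi/2)$. Fix an integer $K\ge2$ and numbers $0<\beta_-<b_*<\beta_+$. Choose $T_0$ and an input $d^\circ$ supported in $[0,T_0]$ with $b_{d^\circ,T_0}>\beta_-$.

*Step 1: Amplification at a common scale.* Starting from $\mathcal D_0=\{d^\circ\}$, we construct times $T_k$, numbers $s_k>0$, and compact sets $\mathcal D_k\subset\mathcal L_2$ of inputs supported in $[0,T_k]$. Put $J_k=[T_{k-1}+h,T_k]$. We require that, for every $d\in\mathcal D_{k-1}$ and $0<s\le s_k$, there be $f^\pm$ supported in $J_k$ with
$$d+f^\pm\in\mathcal D_k,\qquad\|f^+-f^-\|\le2\beta_+s,\qquad\|\Pi(d+f^+)-\Pi(d+f^-)\|_{J_k}\ge2s.\tag{11}$$

For each $d\in\mathcal D_{k-1}$ we have $b_{d,T_{k-1}+h}<\beta_+$. Hence there are $T$, a number $\beta'<\beta_+$, and signals $f,f'$ supported in $[T_{k-1}+h,T]$ with
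$$0<\ell:=\|f-f'\|<\beta'\|\Pi(d+f)-\Pi(d+f')\|_T.$$
This inequality persists for nearby $d$, and for larger $T$ and $\beta'$. By compactness, finitely many pairs $(f,f')$, one time $T_k$ and one $\beta'<\beta_+$ serve all of $\mathcal D_{k-1}$. Let $\mathcal D_k$ be the sum of $\mathcal D_{k-1}$ and the union of these finitely many segments $[f,f']$.

Divide the appropriate segment into $M=\lceil\ell/(2\beta_+s)\rceil$ equal pieces. Each has length at most $2\beta_+s$. For one piece, the responses to its endpoints differ by at least $\ell/(\beta'M)$ on $[0,T_k]$. This is at least $2s$ for all small $s$, uniformly over the finitely many pairs. By causality the difference vanishes before $J_k$, so (11) holds.

*Step 2: Choosing signs.* Let $s=\min_{k\le K}s_k$. We build two inputs $d^A$ and $d^B$, both starting from $d^\circ$. At stage $k$, apply (11) to the current $d^A\in\mathcal D_{k-1}$, and add $(f^++f^-)/2$ to $d^B$. This fixes $\Pi d^B$ on $J_k$. By the triangle inequality, adding one of $f^\pm$ to $d^A$ gives $\|\Pi d^A-\Pi d^B\|_{J_k}\ge s$. Make that choice.

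After $K$ stages, put $x=(\Pi d^A-\Pi d^B)/s$, $e=(d^A-d^B)/s$ and $z=x-e$. Then $e$ is supported in $\bigcup_kJ_k$, and
$$\|x\|_{J_k}\ge1,\qquad\|e\|_{J_k}\le\beta_+.\tag{12}$$

*Step 3: The limiting geometry.* Lemma 2, applied to the loop restarted at $(d^\circ,T_0)$, gives
$$\|e+\lambda z\|_{T_k}\ge\beta_-\|x\|_{T_k}\qquad(|\lambda|<1,\ k\le K).\tag{13}$$
Keep $K$ fixed and repeat the construction with $\beta_\pm\to\sin\theta$. With $\lambda=0$, (12) and (13) give
$$\beta_-\sqrt k\le\beta_-\|x\|_{T_k}\le\|e\|_{T_k}\le\beta_+\sqrt k.$$
Expanding the square in (13) for small $\lambda$ of either sign then forces $\langle e,z\rangle_{T_k}\to0$. Consequently, for each $k$,
$$\|x\|_{J_k}\to1,\qquad\|e\|_{J_k}\to\sin\theta,\qquad\langle e,z\rangle_{J_k}\to0,\qquad\|z\|_{J_k}\to\cos\theta.$$
The energy of $x$ and $z$ on the rest of $[0,T_K]$ tends to zero.

*Step 4: The perturbation.* Fix $0<\alpha<\min(\theta,\arcsin r)$, and put
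$$y=\cos\alpha\left(\frac{\cos(\theta-\alpha)}{\cos\theta}\,z+\frac{\sin(\theta-\alpha)}{\sin\theta}\,e\right).$$
By Step 3, $\|y-x\|_{J_k}\to\sin\alpha<r$. For $\beta_\pm$ close to $\sin\theta$, the formula
$$S_hDw=\sum_{k=2}^K\frac{\langle w,x\rangle_{J_{k-1}}}{\|x\|^2_{J_{k-1}}}\,(y-x)\mathbf 1_{J_k}$$
therefore defines some $D\in\mathcal B_r$.

Now $s\Phi_Dx$ is an increment of $P_D$, and $sz$ is an increment of $C$. Also $\Phi_Dx=y$ on $J_2,\dots,J_K$. The cosine of their angle on $[0,T_K]$ tends to
$$\frac{\cos\theta+(K-1)\cos\alpha\cos(\theta-\alpha)}{\sqrt{K\,(1+(K-1)\cos^2\alpha)}},$$
which tends to $\cos(\theta-\alpha)$ as $K\to\infty$. By Lemma 2, the infimum in the statement is at most $\theta-\alpha$. Let $\alpha$ increase to $\min(\theta,\arcsin r)$. ∎

*Proof of Theorem 2:* The lower bounds follow from Proposition 1 and (3), since $P_D\#C$ is well-posed whenever $P\#C$ is.

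For the upper bounds, consider any $C$ with $b(P_D,C)>0$. By Theorem 1, $P\#C$ is stable. Given $d\in\mathcal L_2$ and $T$, write $d=v-c$ as in (1) and take $v^*$ from Definition 1. The input $d^*=v^*-c$ agrees with $d$ on $[0,T]$. For large $N$, the plant of the loop restarted at $(d^*,N)$ is $P$ itself. Hence
$$b_{d,T}\le b_{d^*,N}\le b_{\rm opt}(P),$$
and so $b_*\le b_{\rm opt}(P)$.

If $C$ is resettable, we may reset $c$ as well. The restarted loop is then $P\#C$, and so $b_*\le b(P,C)$. In each case, Theorem 1 and Lemma 5 give the required upper bound. ∎

### D. Proof of Theorem 3

*Step 1: Preparations.* Every solution satisfies $u_1=\tilde d_1+Cy_1$ with $\|\tilde d_1-d_1\|_T\le\|C\|_{\rm I}\|d_2\|_T$. One-channel boundedness therefore implies that $\Pi$ maps $\mathcal L_2$ into $\mathcal L_2$.

A *pulse* on $I=[t,t+1]$ is an input supported in $I$ with $d_1$ constant there and $d_2=0$. During a pulse,
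$$\|d_1\|_I\le\|u_1\|_I+\|C\|_{\rm I}\,(\|u_2\|_t+\|y_1\|_I).$$
So, after any fixed past, a large pulse makes $\|v\|_I$ as large as we wish.

Choose $r'\in(b(P,C),r)$. There are $T$ and inputs $e^\pm$ supported in $[0,T]$ such that
$$\|e^+-e^-\|<2r'a,\qquad\text{where }a:=\tfrac12\|\Pi e^+-\Pi e^-\|_T.$$
Put $\bar e=(e^++e^-)/2$ and $M=2+\max\|e^\pm\|$.

*Step 2: Two nominal trajectories.* We construct inputs $d^A,d^B\in\mathcal L_{2e}$, with responses $v^A=\Pi d^A$ and $v^B=\Pi d^B$. On $J_0=[0,1]$, let $d^A=0$ and let $d^B$ be a pulse $p_0$ with $\|v^B\|_{J_0}\ge a$. Put $T_0=1$.

Suppose both inputs are defined on $[0,T_{k-1}]$. Set
$$I_k=[T_{k-1},T_{k-1}+1],\qquad \rho_k=\frac{M+\|v^A\|_{J_{k-1}}}{r-r'}.$$
Append to both inputs the same pulse $p_k$ on $I_k$, so large that $\|v^A\|_{I_k}\ge\rho_k$ and $\|v^B\|_{I_k}\ge\rho_k$.

Extend $d^A$ temporarily by zero. Its solution $(v,c)$ lies in $\mathcal L_2$. Reset both components by Definition 1, leaving them unchanged up to time $T_{k-1}+1+h$, and put $d^*=v^*-c^*$. For a sufficiently large $N_k\ge T_{k-1}+1+h$,
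$$\Pi(d^*+S_{N_k}e)=v^*+S_{N_k}\Pi e\qquad\text{for all }e.$$
Put $T_k=N_k+T$ and $J_k=[N_k,T_k]$. On $(T_{k-1}+1,T_k]$, define
$$d^B=d^*+S_{N_k}\bar e,\qquad d^A=d^*+S_{N_k}e^\pm.$$
The two candidates for $v^A$ differ by $2a$ on $J_k$. Choose the sign for which $x=v^B-v^A$ satisfies $\|x\|_{J_k}\ge a$.

With $p=\sum_{k\ge1}p_k$, the result has the form
$$d^A=p+\sum_{k\ge1}q_k,\qquad d^B=p+p_0+\sum_{k\ge1}(q_k+f_k).$$
Here $q_k$ and $f_k$ are supported in $[T_{k-1}+1+h,T_k]$, with $\|q_k\|\le M$ and $\|f_k\|\le r'a$.

*Step 3: Absorbing the second channel.* Let $\ell_k(w)=\langle w,x\rangle_{J_{k-1}}/\|x\|_{J_{k-1}}^2$, and define
$$S_hDw=-\sum_{k\ge1}\ell_k(w)f_k-\sum_{k\ge1}\min\Big(1,\frac{\|w\|_{I_k}}{\rho_k}\Big)\big(q_k-\ell_k(v^A)f_k\big).$$
Each summand is delayed by at least $h$. Within each sum, the summands read disjoint intervals and have disjoint supports. The first sum therefore has incremental gain at most $r'$. The second has incremental gain at most $r-r'$, because $\|q_k-\ell_k(v^A)f_k\|\le(r-r')\rho_k$. Thus $D\in\mathcal B_r$.

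Since $\ell_k(x)=1$, we have $S_hDv^A=-\sum q_k$ and $S_hDv^B=-\sum(q_k+f_k)$. Hence $\Phi_Dv^A$ and $\Phi_Dv^B$ are the responses of the well-posed loop $P_D\#C$ to the inputs $p$ and $p+p_0$. Both inputs have $d_2=0$, and their difference has finite energy. The difference of the responses has infinite energy, by (3) and $\|x\|_{J_k}\ge a$. So the loop is not one-channel stable. ∎

### E. Proof of Theorem 4

Put $b_0=(1+\lambda_{\max}(XZ))^{-1/2}$. LTI controllers achieve margins arbitrarily close to $b_0$ [2], [3], so $b_{\rm opt}(P)\ge b_0$. It suffices to construct an unstabilizable $P_D$ of the form (8) for each $r\in(b_0,1)$, since Proposition 1 then gives $b_{\rm opt}(P)\le r$.

*Step 1: The waveform.* We use two standard linear-quadratic facts [16]. As the horizon grows, the least input-output energy needed to reach a state $\xi$ from rest tends to $\xi^\top Z^{-1}\xi$. The least energy of a trajectory starting at $\xi$ tends to $\xi^\top X\xi$.

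The largest ratio of the second quadratic form to the first is $\lambda_{\max}(XZ)$. Hence there are $\tau<T$ and $\hat e\in\mathscr G_e(P)$ such that $e=\hat e_\tau$ has unit norm and
$$w\in\mathscr G_e(P),\ \ w_\tau=e\quad\Longrightarrow\quad\|w\|_T\ge1/r.\tag{14}$$
With this $e$, formula (8) defines $D\in\mathcal B_r$, because its summands read disjoint windows, have disjoint supports, and are delayed by $h$.

*Step 2: A persistent nominal response.* Suppose that $C$ stabilizes $P_D$. Then $P\#C$ is well-posed. Consider
$$d=\sum_{k\ge0}\sigma_kS_{kN}e,\qquad x=\Pi d,\qquad c=x-d,$$
with signs $\sigma_k$ to be chosen successively.

Given the earlier signs, let $x^\pm$ be the responses for $\sigma_k=\pm1$. Adding $2S_{kN}\hat e$ to both $x^-$ and its input gives another solution of (1). By causality, $x^+-x^-=2S_{kN}e$ up to time $kN+\tau$. By (14), $\|x^+-x^-\|_{J_k}\ge2/r$. We may therefore choose $\sigma_k$ so that $a_k:=\|x\|_{J_k}\ge1/r$.

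*Step 3: The operating point.* As $\lambda$ ranges over $[0,\infty)$, the continuous function $\varphi((\lambda+1)a_k)-\varphi(\lambda a_k)$ takes both values $\pm a_k$. So it equals $-\sigma_{k+1}/r$ at some $\lambda_k\ge0$.

By controllability, we can steer the state in the gaps between the windows. This gives $v\in\mathscr G_e(P)$ with $v=\lambda_kx$ on every $J_k$. Then
$$\Phi_D(v+x)-\Phi_Dv=x-\sum_{k\ge1}\sigma_kS_{kN}e=c+\sigma_0e.$$
Since $c$ is an increment of $C$, (2) and (3) give
$$b(P_D,C)\,(1-r)\,\|x\|_t\le1\qquad\text{for all }t.$$
This contradicts $a_k\ge1/r$ for all $k$. ∎
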